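\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mo}{M_{\mathrm{o}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\Sig}[1]{\widehat{\boldsymbol{\Sigma}}_{(#1)}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\cA}{\mathcal{A}}
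\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp exponents for the largest spurious fit in multivariate
regression with Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koner and Williams prove consistency of their {\em epsilon admissible subsets}
(EAS) method by bounding determinants and eigenvalues of residual covariance
matrices, and then taking a union bound over models. We determine how far
these bounds can be improved for models that contain inactive predictors.
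Suppose that $k$ out of $N$ independent standard Gaussian inactive predictors
are added to the true model. For every criterion that depends on the predictors
only through their span and has a continuous null distribution, we prove that
with high probability the smallest $p$-value is at most
$\binom Nk^{-1}\exp\{Ck(\log\log N)^2\}$. The constant $C$ is absolute, so it
does not depend on the criterion, the sample size or the number of responses.
The union bound therefore has the exact exponent whenever
$\log(N/k)\gg(\log\log N)^2$. If, in addition, $k$ is small relative to the
residual degrees of freedom minus the number of responses, we obtain explicit
asymptotics for the extreme determinant ratio and the extreme relative
eigenvalue. With Gaussian errors, the matching upper bounds hold for every
design. The proof spreads a matrix-valued log-likelihood ratio evenly over the
predictors by a random rotation.
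\end{abstract}

\section{Introduction}\label{sec:intro}

When many responses are regressed on a small subset of a large pool of
predictors, some subsets fit well by chance. A selection procedure has to
discount the best of these spurious fits. The usual way to bound it is to
control one model and multiply the error probability by the number of models.
Since the models share predictors, their fits are strongly dependent, and it is
not clear how much this step loses.

The question is central to the EAS method of Koner and Williams \cite{KW}.
With $n$ observations, $p$ predictors and $q$ responses, their fiducial
probability of a model $M$ involves a power of the determinant of the residual
matrix $\Sig{M}$, and their admissibility criterion involves its inverse. For
fixed $q$ and $\log p=o(n^{1-\alpha})$, where $0<\alpha<1$, Case 2 of their
Theorem 4.5 states that with high probability
\begin{equation}\label{eq:KW}
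\frac{n-|M|-q}{2}\,\log\frac{\det\Sig{\Mo}}{\det\Sig{M}}
\le q\,\{n^\alpha\log(n-|\Mo|)+|M|\log p\}
\end{equation}
for all $M\not\subseteq\Mo$ with $|M|\le n^\alpha$. Here $\Mo$ is the true
model. Their Lemma 4.2 bounds $\lambda_{\min}(\Sig{M})$ from below, and is also
applied through a union bound. They list these determinant and eigenvalue
bounds as their theoretical novelty, and they suggest letting $q$ grow.

This paper has three contributions. 1) We prove a converse to the union bound
for independent Gaussian vectors. Take any set of $k$-tuples that is invariant
under orthogonal mixing of the $k$ vectors. If its expected number of
occurrences among $N$ vectors is at least $\exp\{Ck(\log\log N)^2\}$, then it
occurs with high probability. 2) It follows that, for independent Gaussian
inactive predictors and $\log(N/k)\gg(\log\log N)^2$, the Bonferroni correction
has the exact exponent for every continuous criterion based on the span of the
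predictors. This includes the statistics of Wilks, Roy, Pillai and
Lawley--Hotelling. 3) When also $k=o(n-|\Mo|-q)$, we evaluate the extreme
determinant and eigenvalue, with no further restriction on $q$ or $p$. For
example, if $q$ is fixed and $p\ge n$, then for models with at most $k$
inactive predictors, $|\Mo|+k\le n^\alpha$, the right side of \eqref{eq:KW} can
be lowered to $\{1+o(1)\}k\log(p/k)$ for every design. It cannot be lowered
further.

The closest earlier results concern one response. Fan, Shao and Zhou
\cite{FSZ} approximate the distribution of the maximum spurious correlation
over subsets of size $k$, and Fan and Zhou \cite{FZ} treat likelihood ratios.
They allow correlated, non-Gaussian predictors, but need $k\log(pn)$ to stay
below a small power of $n$. Gamarnik and Zadik \cite{GZ} use a conditional
second moment method to find the best fit to pure noise with binary
coefficients. For a related matrix problem, Cai, Jiang and Li \cite{CJL} find
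the extreme eigenvalues over all $k\times k$ principal submatrices of a Wishart
matrix, for $k$ below $(\log p)^{1/3}$. For a single prescribed model with many
responses, see \cite{Johnstone} on the largest root and \cite{HJWX} on the
determinant ratio. The limit theorems in these papers are finer than our
results in the ranges where they apply. Our lower bound covers arbitrary
criteria and any number of responses, and it gives the exact exponent for $k$
as large as $N^{1-c}$, for any fixed $c>0$.

Two ideas in the proof come from elsewhere. One is F\"ollmer's drift
\cite{Follmer}, which Lehec \cite{Lehec} used to divide relative entropy among
orthogonal projections. The other is the spread lemma of \cite{ALWZ,FKNP}. We
connect them by a random version of the classical fact that a symmetric matrix
can be rotated to have constant diagonal \cite{Horn}.

Section~\ref{sec:method} sets up the problem and Section~\ref{sec:theory}
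states the results. Section~\ref{sec:conclusion} describes what remains open.
Appendix~\ref{app:null} derives the null distribution that we use, and
Appendix~\ref{app:proofs} contains the proofs.

\section*{Notations}
The spectral and Frobenius norms are $\lVert\cdot\rVert$ and $\fro{\cdot}$, and
$\langle\bA,\mathbf B\rangle=\tr(\bA\mathbf B^\top)$. The rows of $\bA$ indexed
by $S$ form the matrix $\bA_{S\cdot}$. We write $O(k)$ and $SO(k)$ for the
orthogonal and special orthogonal groups, and $\gamma_k$ for the standard
Gaussian measure on $\R^{k\times n}$. An inequality between measures is meant
to hold for every Borel set. The letters $c$ and $C$, with or without
subscripts, are positive absolute constants in all statements and proofs below.
Those without subscripts may change from line to line.

\section{Methodology}\label{sec:method}

As in \cite{KW}, observations are columns and predictors are rows of
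$\bX\in\R^{p\times n}$. The response is
\begin{equation}\label{eq:model}
\bY=\mathbf B\bX_{\Mo\cdot}+\bV^{1/2}\mathbf U\in\R^{q\times n},
\end{equation}
where $\bV$ is positive definite and $\mathbf U$ has independent standard
normal entries. The matrix $\bX_{\Mo\cdot}$ is deterministic with full row
rank, and $\Mo$ may be empty. Let $\bH_{(M)}$ be the projection onto the row
space of $\bX_{M\cdot}$, and let $\Sig{M}=\bY(\bI_n-\bH_{(M)})\bY^\top$. Put
\[
N=p-|\Mo|,\qquad \nu=n-|\Mo|,\qquad d=\nu-q .
\]
For $1\le k\le N$ with $k<d$, let $\cM_k$ consist of the $\binom Nk$ models
obtained by adding $k$ predictors to $\Mo$. The restriction $k<d$ is the
restriction $|M|<n-q$ of \cite[Definition 2.1]{KW}. Define
\[
\bR_M=\Sig{\Mo}^{-1/2}\,\Sig{M}\,\Sig{\Mo}^{-1/2},\qquad
D_M=-\log\det\bR_M,\qquad E_M=-\log\lambda_{\min}(\bR_M).
\]
Both $D_M$ and $E_M$ increase with $M$. Their maxima over $\cM_k$ are therefore
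their maxima over all models with at most $k$ inactive predictors.

\begin{definition}\label{def:criterion}
A {\em projection criterion} is a statistic $T_M=T(\bY,\bH_{(M)})$, where $T$
is a real Borel function. It is {\em spectral} if it is a function of the
eigenvalues of $\bR_M$. Let $\bH$ project onto the span of the rows of
$\bX_{\Mo\cdot}$ and $k$ new independent standard Gaussian rows, and put
$\bar F_{\bY}(t)=\PP\{T(\bY,\bH)\ge t\mid\bY\}$. The criterion is
{\em continuous} if $\bar F_{\bY}$ is almost surely continuous. The $p$-value
of $M\in\cM_k$ is $P_M=\bar F_{\bY}(T_M)$.
\end{definition}

The statistics $D_M$ and $E_M$ are spectral. So is the squared distance between
the fits of $M$ and $\Mo$ in the metric that defines $\epsilon$-admissibility,
since
\[
\fro{\Sig{M}^{-1/2}\bY(\bH_{(M)}-\bH_{(\Mo)})}^2=\tr(\bR_M^{-1})-q .
\]
The minimum over the coefficients of any loss of the fitted values also depends
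on the predictors only through $\bH_{(M)}$.

For a spectral criterion, $P_M$ is the classical $p$-value of multivariate
analysis of variance; see Appendix~\ref{app:null}. If the criterion is
continuous, $P_M$ is uniform on $[0,1]$ for every deterministic design in which
$\bX_{M\cdot}$ has full row rank. When this holds for all $M\in\cM_k$, the
union bound reads
\begin{equation}\label{eq:union}
\PP\Big(\min_{M\in\cM_k}P_M\le a\Big)\le a\binom Nk .
\end{equation}

For general statistics of $k$ predictors, \eqref{eq:union} is far from sharp.
If a subset is scored by its largest marginal correlation with the response,
the smallest $p$-value under a Gaussian design is of order $k/N$, because one
predictor has to supply the whole deviation. A projection criterion is
unchanged when the $k$ added rows are mixed by an orthogonal matrix. We use
this freedom to share any deviation equally among the rows.

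\section{Theoretical Results}\label{sec:theory}

We begin with the two lemmas that carry out this sharing. The first rotates a
symmetric matrix so that no diagonal entry is much above the average. The
rotation depends on the matrix, and part (b) limits how much this dependence
can affect any given set of rows.

\begin{lemma}\label{lem:frame}
Let $\sigma\ge e$. For every symmetric $k\times k$ matrix $\bL$ with
$\fro{\bL}\le k\sigma$ there is a probability measure $\mu_{\bL}$ on $SO(k)$,
depending measurably on $\bL$, such that $\bO\sim\mu_{\bL}$ has the following
properties.
\begin{enumerate}
\item[(a)] Every diagonal entry of $\bO\bL\bO^\top$ is at most $\tr(\bL)/k+9$.
\item[(b)] For every $S\subseteq\{1,\dots,k\}$, the law of $\bO_{S\cdot}$ is at
most $\exp(C_1|S|\log^2\sigma)$ times its law under Haar measure.
\end{enumerate}
\end{lemma}

Call a Borel set $\cA\subseteq\R^{k\times n}$ {\em invariant} if $\bO\cA=\cA$
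for every $\bO\in O(k)$. The second lemma says that an invariant event of
probability $e^{-k\ell}$ can be brought about by changing the law of each row
by a factor of about $e^{\ell}$.

\begin{lemma}\label{lem:planted}
Let $\cA$ be invariant, with $\gamma_k(\cA)=e^{-k\ell}>0$. There is a random
matrix $\bZ\in\cA$ such that, for every $S\subseteq\{1,\dots,k\}$, the law of
$\bZ_{S\cdot}$ is at most $\rho^{|S|}\gamma_{|S|}$, where
\[
\rho=\exp\{\ell+C_2\log^2(\ell+e)\}.
\]
\end{lemma}

Thus no group of rows of $\bZ$ is too rare to be found in a large enough
sample. This leads to our converse to the union bound, in which the dimension
$n$ plays no role.

\begin{theorem}\label{thm:hit}
There is an absolute constant $C_0$ with the following property. Let $n\ge1$,
$N\ge16$ and $1\le k\le N$, and let $\cA\subseteq\R^{k\times n}$ be invariant
with
\[
\gamma_k(\cA)\ge\binom Nk^{-1}\exp\{C_0k(\log\log N)^2\}.
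\]
Then, with probability at least $1-1/N$, some $k$ rows of an $N\times n$
standard Gaussian matrix form a matrix in $\cA$.
\end{theorem}

To apply the theorem to regression, we take the following design. The design
in \cite{KW} is deterministic, but by Fubini's theorem a lower bound that holds
with high probability for a random design also holds for most of its
realizations.

\begin{condition}[{\em Gaussian inactive predictors}]\label{cond:gauss}
The $N$ rows of $\bX$ outside $\Mo$ are independent standard Gaussian vectors,
independent of $\bY$.
\end{condition}

\begin{theorem}\label{thm:bonf}
Assume Condition~\ref{cond:gauss} and $N\ge16$. For every continuous projection
criterion, with probability at least $1-2/\log N$,
\[
\frac1{\log N}\le\binom Nk\min_{M\in\cM_k}P_M\le\exp\{C_0k(\log\log N)^2\}.
\]
In particular, if $N\to\infty$ and $\log(N/k)/(\log\log N)^2\to\infty$, then
\[
\min_{M\in\cM_k}P_M=\binom Nk^{-1+o_{\PP}(1)},
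\]
however $n$, $q$ and the criterion vary with $N$.
\end{theorem}

In this range, comparison with \eqref{eq:union} shows that the Gaussian design
is least favorable, on the logarithmic scale, for each continuous spectral
criterion. Some error term is needed in Theorem~\ref{thm:bonf}. The univariate
$F$ statistic already shows that $(\log\log N)^2$ cannot be replaced by
$o(\log\log N)$.

\begin{proposition}\label{prop:loss}
Assume Condition~\ref{cond:gauss}. Let $q=1$ and $T_M=D_M$, and fix $k\ge2$. If
$\nu$ grows sufficiently fast as $N\to\infty$, then
\[
\log\Big\{\binom Nk\min_{M\in\cM_k}P_M\Big\}=(k-1)\log\log N+O_{\PP}(1).
\]
\end{proposition}

The problem for all models is now reduced to a tail probability for one model.
To evaluate it for $D_M$ and $E_M$, put $x_0=\log(\nu/d)$ and
\begin{equation}\label{eq:rate}
\cI(x)=\frac d2\log\frac{d}{\nu e^{-x}}
+\frac q2\log\frac{q}{\nu(1-e^{-x})},\qquad x\ge x_0 .
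\end{equation}
This function is convex and increases from $0$ to $\infty$. Its inverse $\psi$
is concave and increasing, with $\psi(0)=x_0>0$.

\begin{lemma}\label{lem:tails}
Assume \eqref{eq:model}, and let $M\in\cM_k$ be such that $\bX_{M\cdot}$ is
deterministic with full row rank. For $\ell\ge1$ and $0<\delta\le1/4$,
\begin{gather}
\frac{c\,e^{-\ell}}{1+\ell}\le\PP\{E_M\ge\psi(\ell)\}
\le\Big(\frac{25}{\delta}\Big)^{k/2}e^{-(1-4\delta-k/d)\ell},\label{eq:tailE}\\
\PP\{D_M\ge k\psi(\ell)\}\ge\Big(\frac{c\,e^{-\ell}}{1+\ell}\Big)^k,\qquad
\PP\Big\{D_M\ge\frac{kd}{d-k}\psi(\ell)\Big\}\le(\ell e^{1-\ell})^k.
\label{eq:tailD}
\end{gather}
The upper bounds remain valid without the rank assumption.
\end{lemma}

In the remaining results, all parameters may vary along a sequence with
$N\to\infty$. We write $L=\log(N/k)$.

\begin{condition}[{\em Model size}]\label{cond:size}
$L/(\log\log N)^2\to\infty$ and $k/d\to0$.
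\end{condition}

This condition puts no upper bound on $p$. It allows $q$ to be fixed, to be
proportional to $n$, or to satisfy $q/n\to1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and Condition~\ref{cond:size}, and fix
$\delta\in(0,1)$.

Case 1: For every sequence of deterministic designs, with probability tending
to one,
\[
\max_{M\in\cM_k}D_M\le(1+\delta)k\psi(L),\qquad
\max_{M\in\cM_k}E_M\le\psi\{(1+\delta)kL\}.
\]

Case 2: Under Condition~\ref{cond:gauss}, with probability tending to one, the
bounds of Case 1 hold and
\[
\max_{M\in\cM_k}D_M\ge(1-\delta)k\psi(L),\qquad
\max_{M\in\cM_k}E_M\ge\psi\{(1-\delta)kL\}.
\]
\end{theorem}

The determinant behaves as if the best of $N/k$ predictors were added $k$
times, which is to be expected because it factors over successive additions.
The eigenvalue behaves as if the best of $\binom Nk$ independent predictors
were added once. Two simple forms of $\psi$ are
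\begin{equation}\label{eq:psi}
\psi(\ell)\sim\frac{2\ell}{d}\ \text{ if } q=o(\ell),\qquad
\psi(\ell)-x_0\sim2\sqrt{\frac{q\ell}{\nu d}}\ \text{ if }
0<\ell=o(\min\{q,d\}).
\end{equation}
For instance, in Case 2 with $kL=o(\min\{q,d\})$, the maximum of $E_M$ exceeds
$x_0$ by $\{2+o_{\PP}(1)\}\sqrt{qkL/(\nu d)}$. The first form gives the sharp
versions of the two bounds in \cite{KW}.

\begin{corollary}\label{cor:KW}
Assume \eqref{eq:model} and let $n\to\infty$. The extrema below are over all
$M$ with $|M\setminus\Mo|\le k$.
\begin{enumerate}
\item[(a)] Let $q$ and $\alpha\in(0,1)$ be fixed, with $p\ge n$ and
$|\Mo|+k\le n^\alpha$. For every sequence of deterministic designs,
\[
\max_M\frac{n-|M|-q}{2}\log\frac{\det\Sig{\Mo}}{\det\Sig{M}}
\le\{1+o_{\PP}(1)\}\,k\log(p/k).
\]
Equality holds under Condition~\ref{cond:gauss}.
\item[(b)] Assume Conditions~\ref{cond:gauss} and~\ref{cond:size}. If
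$\bV=\bI_q$, $q+|\Mo|=o(n)$ and $kL/n\to\beta\in(0,\infty)$, then
$\min_M\lambda_{\min}(\Sig{M})/(n-|M|)\to e^{-2\beta}$ in probability.
\end{enumerate}
\end{corollary}

Part (a) removes the factor $q$ and the term $n^\alpha\log(n-|\Mo|)$ from
\eqref{eq:KW}. In the setting of part (b), the inequality
$\lambda_{\min}(\Sig{M})\ge\tau(n-|M|)$ of \cite[Lemma 4.2]{KW} holds for all
these models at once if $\tau<e^{-2\beta}$, and fails for some model if
$\tau>e^{-2\beta}$, with probability tending to one.

\section{Concluding remarks}\label{sec:conclusion}

Under Condition~\ref{cond:size}, no argument that is valid for every design can
improve the first-order bounds of Theorem~\ref{thm:main}. Our results concern
the gain in fit from inactive predictors. They do not address the loss from
omitting active ones, which depends on the signal. Two questions remain. The
error per predictor in Theorem~\ref{thm:bonf} lies between the orders
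$\log\log N$ and $(\log\log N)^2$, and we have not closed this gap. Also, the
lower bounds use independent Gaussian predictors, and we do not know which
correlated designs attain them.

\appendix

\section{Null distribution of the relative residual matrix}\label{app:null}

Let $\mathcal N\subseteq\R^n$ be the $\nu$-dimensional orthogonal complement of
the rows of $\bX_{\Mo\cdot}$. The matrix
$\mathbf E=\Sig{\Mo}^{-1/2}\bY(\bI_n-\bH_{(\Mo)})$ has orthonormal rows. By
\eqref{eq:model}, they span a uniformly distributed $q$-dimensional subspace of
$\mathcal N$. For $M\in\cM_k$,
\[
\bR_M=\bI_q-\mathbf E(\bH_{(M)}-\bH_{(\Mo)})\mathbf E^\top .
\]
When $\bX_{M\cdot}$ has full row rank, $\bH_{(M)}-\bH_{(\Mo)}$ projects onto a
$k$-dimensional subspace of $\mathcal N$. The eigenvalues of $\bR_M$ depend
only on these two subspaces, and are unchanged if both are rotated together.
Their law is therefore the same whichever subspace is fixed and whichever is
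uniform. In particular, their law under a deterministic design equals their
conditional law given $\bY$ under Condition~\ref{cond:gauss}.

In the latter case, extend the rows of $\mathbf E$ to an orthonormal basis of
$\mathcal N$. In this basis, the projections of the $k$ added rows form a
standard Gaussian matrix $\bG=[\bG_1\ \bG_2]$, with blocks of sizes $k\times q$
and $k\times d$. Then $\bR_M=\bI_q-\bG_1^\top(\bG\bG^\top)^{-1}\bG_1$, and so
\begin{equation}\label{eq:rep}
e^{-E_M}=\min_{v\ne0}
\frac{\lVert\bG_2^\top v\rVert^2}
{\lVert\bG_1^\top v\rVert^2+\lVert\bG_2^\top v\rVert^2},\qquad
e^{-D_M}=\frac{\det(\bG_2\bG_2^\top)}{\det(\bG\bG^\top)} .
\end{equation}
By the product formula for Wilks' statistic \cite[Theorem 8.4.1]{Anderson},
\begin{equation}\label{eq:wilks}
D_M\overset{d}{=}\sum_{i=0}^{k-1}\xi_i,\qquad
e^{-\xi_i}\sim\mathrm{Beta}\Big(\frac{d-i}2,\frac q2\Big)
\ \text{ independently}.
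\end{equation}

\section{Proof of Lemmas and Theorems}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The case $k=1$ is trivial. We use the Poincar\'e inequality for Haar measure on
$SO(b)$, with the metric induced by the Frobenius norm: for $b\ge2$ and
Lipschitz $\varphi$,
\begin{equation}\label{eq:poincare}
\Var(\varphi)\le(C/b)\,\EE\lVert\nabla\varphi\rVert^2 .
\end{equation}
For $b\ge3$ this follows from the logarithmic Sobolev inequality in
\cite[Chapter 5]{Meckes}. For $b=2$ it is Wirtinger's inequality.

{\em Step 1: one split.} For a symmetric $b\times b$ matrix $\bA$, write
$m(\bA)=\tr(\bA)/b$ and $F(\bA)=\fro{\bA-m(\bA)\bI_b}$. Let $b\ge2$ and let
$\bO$ be Haar distributed on $SO(b)$. Let $\bA_1,\bA_2$ be the diagonal blocks
of $\bO\bA\bO^\top$ of sizes $b_1=\lfloor b/2\rfloor$ and
$b_2=\lceil b/2\rceil$. Then $b/3\le b_i\le2b/3$ and $F(\bA_i)\le F:=F(\bA)$.
Define
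\begin{align*}
\cG_1&=\{|m(\bA_i)-m(\bA)|\le b^{-1/4}\text{ for }i=1,2\},\\
\cG_2&=\{F(\bA_i)/b_i\le(1+4b^{-1/4})F/b\text{ for }i=1,2\}.
\end{align*}
We claim that, for some $C_3\ge1$,
\begin{equation}\label{eq:split}
\PP(\cG_1\cap\cG_2)\ge1-C_3(1+F^2/b^2)b^{-1/2},\qquad
\PP(\cG_1)\ge c\min\{1,(b^{1/4}F)^{-3}\}.
\end{equation}

We may assume that $m(\bA)=0$ and $F>0$. Put $\varphi=m(\bA_1)$ and
$\eta=b^{-1/4}$. Since $|m(\bA_2)|=(b_1/b_2)|\varphi|$, we have
$\cG_1=\{|\varphi|\le\eta\}$. Also $\EE\varphi=0$ and $|\varphi|\le F$. As
functions of $\bO$, both $\tr(\bA_1)$ and $\fro{\bA_i}$ are $2F$-Lipschitz.
Hence $\varphi$ and $\fro{\bA_i}/b_i$ are $(6F/b)$-Lipschitz, and by
\eqref{eq:poincare} their variances are at most $CF^2/b^3$.

Each diagonal entry of $\bO\bA\bO^\top$ has second moment $2F^2/\{b(b+2)\}$.
The off-diagonal entries have a common second moment, which is at most
$F^2/\{b(b-1)\}$. Therefore $\EE\fro{\bA_i}^2\le(b_i^2+2b_i)F^2/b^2$, and
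$\EE\fro{\bA_i}/b_i\le(1+3/b)F/b$. Since $F(\bA_i)\le\fro{\bA_i}$, Chebyshev's
inequality gives the first part of \eqref{eq:split}.

For the second part, suppose that $\PP(\cG_1)\le1/4$. One of the two tails of
$\varphi$ then has probability at least $3/8$, say $\PP(\varphi>\eta)\ge3/8$.
From
\[
0=\EE\varphi\ge3\eta/8-\eta/4-F\,\PP(\varphi<-\eta)
\]
we get $\PP(\varphi<-\eta)\ge\eta/(8F)$. The truncation of $\varphi$ to
$[-\eta,\eta]$ thus has variance at least
\[
4\eta^2\,\PP(\varphi>\eta)\,\PP(\varphi<-\eta)\ge3\eta^3/(16F).
\]
Its gradient vanishes outside $\cG_1$, so by \eqref{eq:poincare} its variance
is at most $CF^2\PP(\cG_1)$. This proves \eqref{eq:split}.

{\em Step 2: recursion.} Split $\{1,\dots,k\}$ into two blocks as above, and
continue until all blocks are singletons. This gives a binary tree. Along a
path from the root to a leaf, the sizes $b$ of the internal nodes are at least
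$2$ and decrease by factors of at least $3/2$. Hence $\sum b^{-1/4}<9$ along
every path. Put
\[
\bar\sigma=e^{36}\sigma,\qquad b_*=4C_3^2(1+\bar\sigma^2)^2 .
\]
Call an internal node {\em large} if its size exceeds $b_*$, and {\em small}
otherwise.

Assign $\bL$ to the root. At an internal node with matrix $\bA$, draw a
rotation from Haar measure conditioned on $\cG_1\cap\cG_2$ if the node is
large, and conditioned on $\cG_1$ if it is small. Assign the resulting blocks
$\bA_1,\bA_2$ to its children. Define recursively
$\bO=\operatorname{diag}(\bO^{(1)},\bO^{(2)})\,\bO_{\rm root}$, where
$\bO_{\rm root}$ is the rotation drawn at the root and $\bO^{(i)}$ is built in
the same way from the $i$th subtree. Let $\mu_{\bL}$ be the law of $\bO$. The
conditioning events are jointly Borel in the matrix and the rotation, so
$\mu_{\bL}$ is measurable in $\bL$. The scalar assigned to leaf $j$ is
$(\bO\bL\bO^\top)_{jj}$, and the events $\cG_1$ give (a).

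{\em Step 3: densities.} By the events $\cG_2$, the root and every child of a
large node satisfy $F/b\le\bar\sigma$. At a large node, \eqref{eq:split} shows
that the conditioning event has probability at least $1-\frac12\sqrt{b_*/b}$.
The conditional density of the rotation is therefore at most
$\exp\sqrt{b_*/b}$. The product of these bounds along a path is at most $e^6$.

Since $F$ does not increase down the tree, every small node has
$F\le b_*\bar\sigma$. By \eqref{eq:split}, the conditional density there is at
most $C(b_*^{5/4}\bar\sigma)^3\le\sigma^{C}$. A path contains at most
$C\log\sigma$ small nodes. Thus the product of all the density bounds along a
path is at most $\exp(C_1\log^2\sigma)$, and each bound is at least one.

The matrix $\bO_{S\cdot}$ is a function of the rotations at the ancestors of
the leaves in $S$. The conditional law of the rotation at a node depends only
on the rotations at its own ancestors. The rotations that determine
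$\bO_{S\cdot}$ therefore have joint density at most $\exp(C_1|S|\log^2\sigma)$
with respect to the product of the Haar measures. When all rotations are
independent and Haar distributed, so is the product $\bO$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
{\em Step 1: a matrix-valued log-likelihood ratio.} Let $(\bW_t)_{0\le t\le1}$
be a standard Brownian motion in $\R^{k\times n}$, with its augmented
filtration $(\mathcal F_t)$. Put $f=\frac12\{1+\mathbf 1_{\cA}/\gamma_k(\cA)\}$.
Then $\frac12\le f\le e^{k\ell}$ and $\EE f(\bW_1)=1$. The martingale
$f_t=\EE\{f(\bW_1)\mid\mathcal F_t\}$ is bounded and is at least $\frac12$. By
the martingale representation theorem,
$df_t=f_t\langle\bu_t,d\bW_t\rangle$ for a progressively measurable process
$\bu_t\in\R^{k\times n}$ with $\EE\int_0^1\fro{\bu_t}^2dt<\infty$. This is
F\"ollmer's drift. Define the symmetric $k\times k$ matrix
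\[
\bL=\frac12\int_0^1(\bu_t\,d\bW_t^\top+d\bW_t\,\bu_t^\top)
-\frac12\int_0^1\bu_t\bu_t^\top dt .
\]
It\^o's formula gives $\tr\bL=\log f(\bW_1)\le k\ell$.

We claim that for every deterministic $\bO\in O(k)$, every $S$, and every
bounded Borel $\phi\ge0$,
\begin{equation}\label{eq:super}
\EE\big[\phi(\bO_{S\cdot}\bW_1)
\exp\{\tr\bL-\tr(\bO_{S\cdot}\bL\bO_{S\cdot}^\top)\}\big]
\le\int\phi\,d\gamma_{|S|}.
\end{equation}
The processes $\bO_{S\cdot}\bW$ and $\bO_{S^c\cdot}\bW$ are independent
standard Brownian motions. The exponential in \eqref{eq:super} is the value at
$t=1$ of the local martingale
\[
\mathcal E_t=\exp\Big\{\int_0^t
\langle\bO_{S^c\cdot}\bu_s,\,d(\bO_{S^c\cdot}\bW_s)\rangle
-\frac12\int_0^t\fro{\bO_{S^c\cdot}\bu_s}^2ds\Big\}.
\]
The martingale $\phi_t=\EE\{\phi(\bO_{S\cdot}\bW_1)\mid\mathcal F_t\}$ is a
constant plus a stochastic integral with respect to $\bO_{S\cdot}\bW$. It has
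zero covariation with $\mathcal E_t$. Hence $\phi_t\mathcal E_t$ is a
nonnegative local martingale, and so a supermartingale. This proves
\eqref{eq:super}.

{\em Step 2: the size of $\bL$.} Let $d\QQ=f(\bW_1)\,d\PP$. By Girsanov's
theorem, $\widetilde\bW_t=\bW_t-\int_0^t\bu_sds$ is a Brownian motion under
$\QQ$, and
\[
\bL=\frac12\int_0^1(\bu_t\,d\widetilde\bW_t^\top+d\widetilde\bW_t\,\bu_t^\top)
+\frac12\int_0^1\bu_t\bu_t^\top dt .
\]
Since $f$ is bounded, the stochastic integral is square integrable under $\QQ$.
Taking traces and expectations gives
$\EE_{\QQ}\int_0^1\fro{\bu_t}^2dt\le2k\ell$. By the It\^o isometry,
\[
\EE_{\QQ}\Big\lVert\int_0^1\bu_t\,d\widetilde\bW_t^\top\Big\rVert_{\rm F}^2
=k\,\EE_{\QQ}\int_0^1\fro{\bu_t}^2dt\le2k^2\ell .
\]
It follows that $\EE_{\QQ}\fro{\bL}\le k(\sqrt{2\ell}+\ell)\le k(2\ell+1)$. Set
$\sigma=8\ell+4$ and $\cG=\{\bW_1\in\cA,\ \fro{\bL}\le k\sigma\}$. Since
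$\QQ(\bW_1\in\cA)\ge\frac12$, Markov's inequality gives $\QQ(\cG)\ge\frac14$.

{\em Step 3: rotation.} Draw $\bW$ from $\QQ(\cdot\mid\cG)$, then draw
$\bO\sim\mu_{\bL}$, and put $\bZ=\bO\bW_1$. By invariance, $\bZ\in\cA$. For
nonempty $S$ and bounded Borel $\phi\ge0$, Lemma~\ref{lem:frame}(a) gives
\begin{align*}
\EE\phi(\bZ_{S\cdot})
&\le4\,\EE\Big[\mathbf 1_{\cG}\,e^{\tr\bL}
\int\phi(\bO_{S\cdot}\bW_1)\,\mu_{\bL}(d\bO)\Big]\\
&\le4e^{|S|(\ell+9)}\,\EE\Big[\mathbf 1_{\cG}\int\phi(\bO_{S\cdot}\bW_1)\,
e^{\tr\bL-\tr(\bO_{S\cdot}\bL\bO_{S\cdot}^\top)}\mu_{\bL}(d\bO)\Big],
\end{align*}
where the expectations on the right are under $\PP$. The last integrand depends
on $\bO$ only through $\bO_{S\cdot}$. By Lemma~\ref{lem:frame}(b), we may
replace $\mu_{\bL}$ by Haar measure at the cost of a factor
$\exp(C_1|S|\log^2\sigma)$. Haar measure does not depend on $\bW$, so we can
drop $\mathbf 1_{\cG}$, exchange the integrals and apply \eqref{eq:super}. The
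result is
\[
\EE\phi(\bZ_{S\cdot})\le
\big\{4\exp(\ell+9+C_1\log^2\sigma)\big\}^{|S|}\int\phi\,d\gamma_{|S|},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
We need the following result of Frankston, Kahn, Narayanan and Park
\cite{FKNP}, which builds on \cite{ALWZ}. See also \cite{MNSZ} for this
formulation.

\begin{lemma}[Spread lemma]\label{lem:spread}
There is an absolute constant $K_0\ge1$ with the following property. Let
$\mathbf S$ be a random subset of a finite set $\Omega$, with
$|\mathbf S|\le k$ and $\PP(J\subseteq\mathbf S)\le\kappa^{-|J|}$ for every
$J\subseteq\Omega$. Retain each element of $\Omega$ independently with
probability $\theta\ge K_0\log(2k)/\kappa$. Then, with probability at least
$0.9$, the retained set contains a set in the support of $\mathbf S$.
\end{lemma}

Write $\gamma_k(\cA)=e^{-k\ell}$, and take $\bZ$ and $\rho$ from
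Lemma~\ref{lem:planted}. We first show that
$N_0=\lceil40K_0k\rho\log(2k)\rceil$ Gaussian rows contain a member of $\cA$
with probability at least $\frac12$. The order of the rows is irrelevant,
because permutation matrices are orthogonal.

Divide each coordinate axis into $2^r$ intervals of equal Gaussian measure. Let
$\Omega$ be the resulting partition of $\R^n$ into $2^{rn}$ cells. Call a
$k$-tuple of cells {\em good} if its cells are distinct and $\cA$ has
conditional $\gamma_k$-measure at least $0.9$ in their product. By martingale
convergence, $\gamma_k$-almost every point of $\cA$ lies in a good tuple for
all large $r$. The law of $\bZ$ is absolutely continuous. We can therefore
choose $r$ so that $|\Omega|\ge N_0$ and $\bZ$ lies in a good tuple with
probability at least $\frac12$.

Condition on that event, and let $\mathbf S$ be the set of cells containing the
rows of $\bZ$. A set $J$ of $j\ge1$ cells can be assigned to rows in at most
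$k^j$ ways, so
\[
\PP(J\subseteq\mathbf S)\le2k^j(\rho/|\Omega|)^j\le\kappa^{-j},\qquad
\kappa=|\Omega|/(2k\rho).
\]
Now draw a Poisson number of Gaussian rows, with mean $N_0/10$. The cells are
occupied independently, each with probability
\[
1-e^{-N_0/(10|\Omega|)}\ge N_0/(20|\Omega|)\ge K_0\log(2k)/\kappa .
\]
By Lemma~\ref{lem:spread}, with probability at least $0.9$ all cells of some
good tuple are occupied. Using only the cell labels of the rows, select such a
tuple and one row in each of its cells. Given the labels, these rows are
independent Gaussian vectors conditioned on their cells. They form a member of
$\cA$ with conditional probability at least $0.9$. By Markov's inequality, the
Poisson number exceeds $N_0$ with probability at most $0.1$. Hence $N_0$ rows
succeed with probability at least $0.81-0.1>\frac12$.

Finally, $\binom Nk\le(eN/k)^k$ gives
$0\le\ell\le\log(eN/k)-C_0(\log\log N)^2$. For $N\ge16$ we have
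$\log(\ell+e)\le2\log\log N$ and $\log\log N\ge1$. Consequently,
\[
N_0\le80eK_0\,N\log(2N)\exp\{(4C_2-C_0)(\log\log N)^2\}\le\frac{N}{2\log_2N}
\]
if $C_0$ is large enough. The $N$ rows then contain at least $\log_2N$ disjoint
groups of size $N_0$. All of these fail with probability at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bonf}]
Condition on $\bY$. Each $P_M$ is uniform on $[0,1]$, so by the union bound the
left inequality fails with probability at most $1/\log N$. Put
$a=\binom Nk^{-1}\exp\{C_0k(\log\log N)^2\}$. If $a\ge1$, the right inequality
is trivial. Otherwise, let $\cA$ be the set of matrices of $k$ added rows whose
$p$-value is at most $a$. It has measure $a$, and it is invariant because
orthogonal mixing preserves the span. Theorem~\ref{thm:hit} shows that the
right inequality fails with probability at most $1/N$. The last assertion
follows from $\log\binom Nk\ge k\log(N/k)$.
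\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
We use the reduction to order statistics that also appears in \cite{FSZ}. In
the notation of Appendix~\ref{app:null}, let $g_1,\dots,g_N$ be the coordinates
of the inactive rows along the single row of $\mathbf E$. They are independent
standard normal variables. Fix $N$ and let $\nu\to\infty$. Since
$\bG\bG^\top/\nu\to\bI_k$ in probability for each model,
\[
\nu D_M-\sum_{j\in M\setminus\Mo}g_j^2\to0
\]
in probability for each $M\in\cM_k$. In particular, the null distribution
function of $\nu D_M$ converges uniformly to that of $\chi_k^2$. Let $\bar F_k$
be the $\chi_k^2$ survival function, and let $Q$ be the sum of the $k$ largest
$g_j^2$. For $\nu$ large enough in terms of $N$, we get
$|\log\min_MP_M-\log\bar F_k(Q)|\le1$ with probability at least $1-1/N$.

As $N\to\infty$, each of the $k$ largest $g_j^2$ equals
$2\log N-\log\log N+O_{\PP}(1)$. Also
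$\log\bar F_k(t)=-t/2+(k/2-1)\log t+O(1)$ as $t\to\infty$. Hence
$\log\bar F_k(Q)=-k\log N+(k-1)\log\log N+O_{\PP}(1)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
If the design is rank deficient, enlarging the row space of $\bX_{M\cdot}$ can
only increase $D_M$ and $E_M$. So assume full rank, and use \eqref{eq:rep} and
\eqref{eq:wilks}. For $\ell>0$, put $x=\psi(\ell)$, $y=e^{-x}$ and
$\Delta=d-\nu y\in(0,d)$. Then $\nu(1-y)=q+\Delta$ and
\begin{equation}\label{eq:Delta}
2\ell=d\log\frac d{d-\Delta}-q\log\Big(1+\frac\Delta q\Big)
\ge\frac{\Delta^2}{2d}+\frac{\Delta^2}{2(q+\Delta)} .
\end{equation}
Here we used $-\log(1-z)\ge z+z^2/2$ and $\log(1+z)\le z-z^2/\{2(1+z)\}$ for
$z\ge0$ in their domains. In particular,
\begin{equation}\label{eq:Delta2}
\Delta\le\min\{2\sqrt{d\ell},\ 2\sqrt{q\ell}+4\ell\}
\le C(1+\ell)\sqrt{dq/\nu}.
\end{equation}

{\em Lower bounds.} The density of $\xi_0$ at $x$ is
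$y^{d/2}(1-y)^{q/2-1}/B(d/2,q/2)$. By Stirling's formula it is at least
$c\sqrt{dq/\nu}\,e^{-\ell}/(1-y)$. Since $\cI'(x)=\Delta/\{2(1-y)\}$, a change
of variables and \eqref{eq:Delta2} give
\[
\PP\{\xi_0\ge\psi(\ell)\}\ge c\int_\ell^\infty\frac{e^{-z}}{1+z}\,dz
\ge\frac{c\,e^{-\ell}}{1+\ell}.
\]
Fixing $v$ in \eqref{eq:rep} shows that $E_M$ is stochastically larger than
$\xi_0$. So is each $\xi_i$. This gives both lower bounds.

{\em Upper bound for $E_M$.} Let
$\bK=y\bG_1\bG_1^\top-(1-y)\bG_2\bG_2^\top$. By \eqref{eq:rep}, $E_M\ge x$ if
and only if $\lambda_{\max}(\bK)\ge0$. The diagonal entries of $\bK$ are
independent, with moment generating function
\[
\mathcal L(s)=(1-2sy)^{-q/2}\{1+2s(1-y)\}^{-d/2}.
\]
Take $t=\Delta/\{2\nu y(1-y)\}$, and put $h=2ty=\Delta/(q+\Delta)$ and
$g=2t(1-y)=\Delta/(d-\Delta)$. Then $\mathcal L(t)=e^{-\ell}$. For $k=1$,
Markov's inequality gives the familiar beta tail bound \cite{DG},
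\begin{equation}\label{eq:beta}
\PP\{\xi_0\ge\psi(\ell)\}\le e^{-\ell},\qquad\ell>0 ,
\end{equation}
which implies the claim.

Now let $k\ge2$ and $\eta^2=\delta/(1+g)$. For a unit vector $v\in\R^k$, the
cap $\{w:\lVert w\rVert=1,\ \lVert w-v\rVert\le\eta\}$ has uniform probability
at least $(\eta/3)^k$, by the usual covering bound. The average of $ww^\top$
over the cap is
\[
(1-\omega)vv^\top+\frac{\omega}{k-1}(\bI_k-vv^\top),
\]
where $\omega\le\eta^2\le\frac14$ does not depend on $v$. Put
\[
\theta=\frac{\omega}{k-1-\omega},\qquad
\Phi(w)=(1+\theta)\,w^\top\bK w-\theta\tr\bK .
\]
The average of $\Phi$ over the cap is $\{1-\omega(1+\theta)\}v^\top\bK v$, and
the coefficient is positive. If $\lambda_{\max}(\bK)\ge0$, take $v$ to be a
leading eigenvector. Jensen's inequality on the cap then shows that the average
of $e^{t\Phi(w)}$ over the whole sphere is at least $(\eta/3)^k$. On the other
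hand, for each fixed $w$, rotation invariance shows that $\Phi(w)$ has the law
of $K_{11}-\theta\sum_{j\ge2}K_{jj}$. By Markov's inequality,
\begin{equation}\label{eq:roy}
\PP(E_M\ge x)\le(3/\eta)^k\,e^{-\ell}\,\mathcal L(-\theta t)^{k-1}.
\end{equation}

Let $\vartheta=\theta(1+g)$, so that
$\vartheta\le4\delta/\{3(k-1)\}\le\frac13$. By \eqref{eq:Delta},
\[
dg-qh=\frac{\Delta^2}{d-\Delta}+\frac{\Delta^2}{q+\Delta}\le4\ell(1+g),\qquad
dg^2+qh^2\le4\ell(1+g)^2 .
\]
Using $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$, we obtain
\[
\log\mathcal L(-\theta t)\le\frac\theta2(dg-qh)+\frac{\theta^2}2(dg^2+qh^2)
\le2\ell(\vartheta+\vartheta^2)\le\frac{4\delta\ell}{k-1}.
\]
The equality in \eqref{eq:Delta} also gives $2\ell\ge d\log(1+g)-d$. Hence
$(3/\eta)^k\le(9e/\delta)^{k/2}e^{k\ell/d}$. Substitution in \eqref{eq:roy}
completes the proof of \eqref{eq:tailE}.

{\em Upper bound for $D_M$.} For real $r>0$, let $\cI_r$ be the function
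\eqref{eq:rate} with $(d,\nu)$ replaced by $(r,r+q)$. Extend it by zero to the
left of $x_r=\log(1+q/r)$, so that it is convex and nondecreasing. By
stochastic monotonicity of the beta laws and \eqref{eq:beta}, each
$\cI_{d-k}(\xi_i)$ is stochastically smaller than a standard exponential
variable. Jensen's inequality and the Chernoff bound for the gamma law give,
for $\ell\ge1$,
\[
\PP\{\cI_{d-k}(D_M/k)\ge\ell\}
\le\PP\Big\{\sum_{i=0}^{k-1}\cI_{d-k}(\xi_i)\ge k\ell\Big\}
\le(\ell e^{1-\ell})^k .
\]
It remains to show that $\cI_{d-k}\{z/(d-k)\}\ge\ell$ for $z=d\psi(\ell)$.
Since $rx_r$ increases with $r$, we have $z/r\ge x_r$ for $r\le d$. In that
range,
\[
2\frac{\partial}{\partial r}\cI_r(z/r)
=-x_r+\frac qr\cdot\frac{z/r}{e^{z/r}-1}\le0,
\]
because $s/(e^s-1)$ is decreasing and $e^{x_r}-1=q/r$. Therefore
$\cI_{d-k}\{z/(d-k)\}\ge\cI_d(z/d)=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
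We use $e^{kL}\le\binom Nk\le e^{k(L+1)}$ and $L\to\infty$. Concavity and
$\psi(0)>0$ give $\psi(a\ell)\le a\psi(\ell)$ for $a\ge1$, and the reverse
inequality for $0\le a\le1$.

{\em Case 1.} Apply \eqref{eq:tailD} with $\ell=(1+\delta/2)L$. Since $k/d\to0$,
eventually $kd\psi(\ell)/(d-k)\le(1+\delta)k\psi(L)$. The first bound therefore
fails with probability at most $\exp\{k(L+2+\log\ell-\ell)\}$, which tends to
zero. Next apply \eqref{eq:tailE} with $\ell=(1+\delta)kL$ and with $\delta/16$
in place of $\delta$. Eventually $(1-\delta/4-k/d)(1+\delta)\ge1+\delta/4$. The
second bound then fails with probability at most
$\{20e\,\delta^{-1/2}e^{-\delta L/4}\}^k$, which also tends to zero.

{\em Case 2.} The probability bounds in Case 1 do not depend on the design, so
they hold conditionally on $\bX$. For the lower bounds, condition on $\bY$ and
consider the two sets of matrices of added rows defined by
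\[
D_M\ge k\psi\{(1-\delta)L\}\qquad\text{and}\qquad E_M\ge\psi\{(1-\delta)kL\}.
\]
Each set is invariant. By Appendix~\ref{app:null} and Lemma~\ref{lem:tails},
each eventually has Gaussian measure at least $e^{-(1-\delta/2)kL}$. By
Condition~\ref{cond:size}, this eventually exceeds
$\binom Nk^{-1}\exp\{C_0k(\log\log N)^2\}$. Theorem~\ref{thm:hit} shows that,
with probability at least $1-2/N$, each inequality holds for some $M\in\cM_k$.
Finally, $\psi\{(1-\delta)L\}\ge(1-\delta)\psi(L)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:psi} and Corollary~\ref{cor:KW}]
Put $z=d\{\psi(\ell)-x_0\}=d\log\{d/(d-\Delta)\}$, so that $z\ge\Delta$. By
\eqref{eq:Delta},
\[
z-q\log(1+z/q)\le2\ell\le z .
\]
If $q=o(\ell)$, then $z/q\to\infty$ and so $z\sim2\ell$. Since $dx_0\le q$, this
gives the first part of \eqref{eq:psi}. If $\ell=o(\min\{q,d\})$, then
\eqref{eq:Delta2} gives $\Delta=o(\min\{q,d\})$. A Taylor expansion in
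\eqref{eq:Delta} yields $\ell\sim\nu\Delta^2/(4dq)$ and $z\sim\Delta$, which
gives the second part.

In (a) we have $d\sim n$, $N\sim p$ and $L\ge(1-\alpha)\log N-O(1)$. Thus
Condition~\ref{cond:size} holds, $L\sim\log(p/k)$, and $\psi(L)\sim2L/n$. Also
$n-|M|-q\sim n$ uniformly over the models considered. The claim follows from
Theorem~\ref{thm:main}.

In (b) we have $d\sim n$ and $q=o(kL)$. Theorem~\ref{thm:main} and
\eqref{eq:psi} give $\min_M\lambda_{\min}(\bR_M)\to e^{-2\beta}$ in
probability. The matrix $\Sig{\Mo}$ is Wishart with identity scale and
$\nu\sim n$ degrees of freedom. Since $q=o(n)$,
$\lVert\Sig{\Mo}/n-\bI_q\rVert\to0$ in probability. The claim follows from
$\Sig{M}=\Sig{\Mo}^{1/2}\bR_M\Sig{\Mo}^{1/2}$ and $n-|M|\sim n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang (2021). Improved
bounds for the sunflower lemma. {\em Ann. of Math.} 194, 795--815.

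\bibitem{Anderson} T.~W.~Anderson (2003). {\em An Introduction to Multivariate
Statistical Analysis}, 3rd ed. Wiley.

\bibitem{CJL} T.~T.~Cai, T.~Jiang and X.~Li (2021). Asymptotic analysis for
extreme eigenvalues of principal minors of random matrices. {\em Ann. Appl.
Probab.} 31, 2953--2990.

\bibitem{DG} S.~Dasgupta and A.~Gupta (2003). An elementary proof of a theorem
of Johnson and Lindenstrauss. {\em Random Structures Algorithms} 22, 60--65.

\bibitem{FSZ} J.~Fan, Q.-M.~Shao and W.-X.~Zhou (2018). Are discoveries
spurious? Distributions of maximum spurious correlations and their
applications. {\em Ann. Statist.} 46, 989--1017.

\bibitem{FZ} J.~Fan and W.-X.~Zhou (2016). Guarding against spurious
discoveries in high dimensions. {\em J. Mach. Learn. Res.} 17.
arXiv:1512.01617.

\bibitem{Follmer} H.~F\"ollmer (1985). An entropy approach to the time reversal
of diffusion processes. In {\em Stochastic Differential Systems}, Lecture Notes
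in Control and Information Sciences 69, 156--163. Springer.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park (2021).
Thresholds versus fractional expectation-thresholds. {\em Ann. of Math.} 194,
475--495.

\bibitem{GZ} D.~Gamarnik and I.~Zadik (2022). Sparse high-dimensional linear
regression. Estimating squared error and a phase transition. {\em Ann.
Statist.} 50, 880--903.

\bibitem{HJWX} Y.~He, T.~Jiang, J.~Wen and G.~Xu (2021). Likelihood ratio test
in multivariate linear regression: from low to high dimension. {\em Statist.
Sinica} 31. arXiv:1812.06894.

\bibitem{Horn} A.~Horn (1954). Doubly stochastic matrices and the diagonal of a
rotation matrix. {\em Amer. J. Math.} 76, 620--630.

\bibitem{Johnstone} I.~M.~Johnstone (2008). Multivariate analysis and Jacobi
ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence.
{\em Ann. Statist.} 36, 2638--2716.

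\bibitem{KW} S.~Koner and J.~P.~Williams (2023). The EAS approach to variable
selection for multivariate response data in high-dimensional settings.
{\em Electron. J. Stat.} 17. arXiv:2107.04873.

\bibitem{Lehec} J.~Lehec (2013). Representation formula for the entropy and
functional inequalities. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 49,
885--899.

\bibitem{Meckes} E.~S.~Meckes (2019). {\em The Random Matrix Theory of the
Classical Compact Groups}. Cambridge University Press.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik (2022). A second
moment proof of the spread lemma. arXiv:2209.11347.
\end{thebibliography}

\end{document}
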